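# How many nonconvex proximal points are needed? The exact exponent for a class of multiple minima problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xu and Rabitz minimize functions lying between two paraboloids, with curvatures $l<L$ and a common vertex, by approximating nonconvex proximal points with a very small regularization parameter $\lambda$. We ask how many proximal points are needed when $\lambda$ is prescribed. For every $\lambda>lL/(L-l)$ and large dimension $d$, the answer is, up to factors polynomial in $d$,
$$(1+\Delta)^{d/2}\log\frac1\epsilon,\qquad \Delta=\frac{L-l}{4lL}\Big(\frac{L\lambda}{L+\lambda}-l\Big).$$
The upper bound is attained by a deterministic method and rests on a geometric theorem about finite point sets. The lower bound holds for all adaptive randomized methods, and its exponent persists for asymptotic proximal points at every temperature. As a by-product, we find the exact exponential growth rate of the competitive ratio for Euclidean search with approximate distances.

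## 1 Introduction

This paper determines how many proximal points it takes to locate $x_*=\arg\min_{x\in\mathbb R^d}f(x)$ for the class of objectives studied by Luo, Xu and Rabitz [1].

**Assumption 1.** For known constants $0<l<L<\infty$, some $x_*\in\mathbb R^d$ and $f_*=f(x_*)$,
$$f_*+\frac l2\|x-x_*\|^2\le f(x)\le f_*+\frac L2\|x-x_*\|^2\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$

Such a function may have any number of local minima. For $0<\lambda<\infty$, its Moreau envelope is
$$M_\lambda f(x)=\min_y\Big(f(y)+\frac\lambda2\|y-x\|^2\Big),$$
and a global minimizer $p$ of the right-hand side is a *proximal point*. For finite $\lambda$ we take $f$ lower semicontinuous, so that $p$ exists. A *query* at $x$ returns one proximal point $p$ and $f(p)$, hence also $M_\lambda f(x)$. For $\lambda=\infty$ we set $p=x$, so a query is a function evaluation.

Throughout, $d\ge2$, $n=d-1$, and $C$ denotes constants depending only on $L/l$. We write $a_\lambda=(1/a+1/\lambda)^{-1}$, so the envelope of $\frac a2\|\cdot-z\|^2$ is $\frac{a_\lambda}2\|\cdot-z\|^2$.

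### 1.1 Motivational problem

The asymptotic proximal point (APP) methods of [1] replace $p$ by a Monte Carlo estimate of the mean $e_\alpha(x)$ of the probability measure
$$\nu^f_{\alpha,x}(dy)\propto\exp\Big[-\alpha\Big(f(y)+\frac\lambda2\|y-x\|^2\Big)\Big]dy. \tag{2}$$
The analysis in [1] requires $\lambda<l\,(l/L)^{d/4}$. With so little regularization, one proximal subproblem is practically the original problem, and the sample size in [1, Theorem 3.2] is doubly exponential in $d$. A larger $\lambda$ makes the subproblem more local, but its solution says less about $x_*$. We ask exactly how much less.

Let $Q$ be the least $N$ for which some method, possibly randomized, makes at most $N$ queries and returns a point within $\epsilon$ of $x_*$ with probability at least $1/2$. This must hold for every $f$ satisfying Assumption 1 with $\|x_*\|\le R$, and for every choice of proximal points by the oracle.

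### 1.2 Main idea and contributions

Put
$$\lambda_*=\frac{lL}{L-l},\qquad \Delta=\frac{(L_\lambda-l)_+}{4\lambda_*}.$$
Then $\Delta>0$ exactly when $\lambda>\lambda_*$. For $\lambda<\lambda_*$, an elementary estimate gives dimension-free linear convergence (Lemma 3.1). Our main result is that, for fixed $\lambda\in(\lambda_*,\infty]$, large $d$ and $\epsilon\le R/d^2$,
$$\frac{(1+\Delta)^{d/2}}{C\log d}\log\frac R\epsilon\ \le\ Q\ \le\ Cd^9(1+\Delta)^{d/2}\log\frac R\epsilon \tag{3}$$
(Theorems 3.1 and 4.1). For example, with $l=1$ and $L=3$, the exponential factor is $1$ at $\lambda=3/2$, $(7/6)^{d/2}$ at $\lambda=6$, and $(4/3)^{d/2}$ at $\lambda=\infty$.

The harder half is the upper bound. We keep a finite set of candidates for $x_*$ and look for a query that refutes many of them whatever the answer. Such a query exists if two large groups of candidates have means that are far apart compared with the spread of the tighter group. Theorem 2.1 shows that every finite set contains either such a pair or a large tight cluster.

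We also show that the means and samples of (2) do not lower the exponent, at any $\alpha$ (Theorem 4.2).

These results count queries only. The bookkeeping of our method is far too expensive for practical use, and its constant grows exponentially with $L/l$.

### 1.3 Related work

We discuss proximal methods first, then the closest complexity results and the sources of our techniques.

**Nonconvex proximal points.** The approximation (2) descends from Pincus [2] and also arises from Hamilton–Jacobi equations [3]. Zhang et al. [4] prove global convergence of inexact proximal iterations under sufficiently weak regularization. Naldi et al. [5] analyze the iteration at fixed $\alpha$. Linear rates for weakly convex functions under growth conditions are given in [6]. These works analyze particular iterations, whereas (3) concerns all methods.

**Search with approximate distances.** Cabello and Giannopoulos [7] study a searcher that knows its distance to a target up to a factor $a$. This is (1) with $f_*=0$, $L/l=a^2$ and $\lambda=\infty$, with path length as the cost. They bound the competitive ratio above by $(5a)^{d+1}$ and, for $a\ge4$, below by roughly $(a/4)^{d-1}$. Corollary 4.2 shows that the correct base is $(a+a^{-1})/2$ for every $a>1$.

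**Oracle lower bounds.** The idea of hiding a random direction behind a radial function is taken from lower bounds for approximately convex minimization [8, 9]. Lower bounds for convex proximal oracles appear in [10]. Here the direction must stay hidden from a global nonconvex minimization.

**Elimination and covering.** Repeatedly discarding a fraction of the candidates is the halving principle of learning theory [11]. An alternative between a cluster and a separator underlies the ring-cover trees of Indyk and Motwani [12]. The closest geometric result we know is that of Bourgain and Lindenstrauss [13]; see Remark 2.1. The functional in our proof is a quadratic variant of the Rockafellar–Uryasev formula [14].

### 1.4 Paper organization

Section 2 proves the geometric theorem. Section 3 turns it into a method and bounds the number of queries. Section 4 contains the lower bounds and their consequences, and Section 5 concludes.

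## 2 Separated subsets of a finite set

Let $\sigma$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^d$, and let $\nabla$ denote the gradient on $S$. We need two standard facts, derived in Appendix A.

**Lemma 2.1 (Caps).** *For $\theta>0$, let $\chi(\theta)=\sigma\{u:u_1>\theta/\sqrt{1+\theta^2}\}$.*

*(a) $\frac1{\pi n}(1+\theta^2)^{-n/2}\le\chi(\theta)\le\frac12(1+\theta^2)^{-n/2}$.*

*(b) If $\varphi\ge0$ is Lipschitz on $S$ and $\sigma\{\varphi>0\}\le\chi(\theta)$, then $\int\|\nabla\varphi\|\,d\sigma\ge n\theta\int\varphi\,d\sigma$.*

For a nonempty finite set $T$, let $y(T)$ be its mean, and let $V(T)$ be the average of $\|z-y(T)\|^2$ over $z\in T$.

**Theorem 2.1 (Cluster or separated pair).** *Let $t>0$, $0<r\le1$ and*
$$\theta=t+\frac{14}{ntr^2},\qquad K=12\pi n^5\theta^6(1+\theta^2)^{n/2}.$$
*Let $Z$ be a nonempty finite subset of the closed unit ball. Call $T\subset Z$ large if $|T|\ge|Z|/(2K)$. Then at least one of the following holds.*

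*(i) Some large set $T$ has $V(T)\le r^2$.*

*(ii) Two large sets $T,T'$ satisfy $r^2<V(T)\le V(T')$ and $\|y(T)-y(T')\|^2\ge4t^2V(T)$.*

**Remark 2.1.** The model for (ii) is a pair of opposite caps on a sphere, but $Z$ need not have any symmetry. In a set of diameter 1 we have $\|y(T)-y(T')\|^2+V(T)+V(T')\le1$, so (ii) with $t^2=1/2$ gives $V(T)\le1/4$. This matches the theorem of [13] that $(3/2+o(1))^{d/2}$ balls of radius $1/2$ cover such a set.

*Proof.* Suppose that (i) and (ii) both fail. We slice $Z$ in every direction and estimate a weighted boundary measure of the slices in two incompatible ways.

The arithmetic–geometric mean inequality gives $n\theta^2\ge1$, so $K\ge12\pi$. Since (i) fails, singletons are not large, and so $|Z|\ge4$. Let $\mu$ be the uniform probability measure on $Z$.

*Step 1: removing points that stick out too often.* For $W\subset Z$ with $\mu(W)\ge1/4$ and $u\in S$, define
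$$\Phi_W(u)=\min_{b\in\mathbb R}\Big\{b+\frac K2\int_W(\langle u,z\rangle-b)_+^2\,d\mu(z)\Big\}.$$
Taking $b=1$ gives $\Phi_W\le1$. Since $\langle u,z\rangle\ge-1$, we also have $\Phi_W\ge-1-2/K\ge-2$.

Choose $W$ to minimize $\int\Phi_W\,d\sigma-6\mu(W)$. Comparison with $Z$ shows that $\mu(W)\ge1/2$. Let $b(u)$ be the minimizer defining $\Phi_W(u)$, and put $s(u,z)=\langle u,z\rangle-b(u)$. The optimality condition, which determines $b(u)$ uniquely, is
$$K\int_W s(u,z)_+\,d\mu(z)=1. \tag{4}$$
Deleting a point $z$ from $W$ leaves an admissible set and lowers $\Phi_W(u)$ by at least $\frac K2\mu(\{z\})s(u,z)_+^2$. The choice of $W$ therefore implies
$$K\int s(u,z)_+^2\,d\sigma(u)\le12\qquad\text{for every }z\in W. \tag{5}$$

*Step 2: the slices.* Let $T(u)=\{z\in W:s(u,z)>0\}$, with mean $y(u)$ and variance $V(u)$. Put
$$\tau(u)=K\mu(T(u)),\qquad e(u)=K\int_Ws_+^2\,d\mu,\qquad \bar e=\int e\,d\sigma,\qquad I=\int\tau\sqrt V\,d\sigma .$$
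Every $T(u)$ is large. This is clear if $T(u)=W$. Otherwise $s(u,\cdot)\le2$ on $W$, and (4) gives $\tau(u)\ge1/2$. Hence $V(u)>r^2$.

By (4),
$$b(u)=\max_{\emptyset\ne T\subset W}\Big(\langle u,y(T)\rangle-\frac1{K\mu(T)}\Big),$$
and $T(u)$ attains the maximum. So $b$ is 1-Lipschitz. If $\Pi_u$ is the projection onto $u^\perp$, then for almost every $u$,
$$\nabla b(u)=\Pi_uy(u),\qquad \nabla s(u,z)=\Pi_u(z-y(u)). \tag{6}$$
Since (ii) fails for the pair $T(u),T(-u)$, in either order,
$$b(u)+b(-u)\le\langle u,y(u)-y(-u)\rangle\le2t\sqrt{V(u)}.$$
The function $w(u)=\max\{\frac12(b(u)+b(-u)),\,tr\}$ is thus even and 1-Lipschitz, and
$$tr\le w\le t\sqrt V,\qquad \int\frac bw\,d\sigma=\int\frac{b(u)+b(-u)}{2w(u)}\,d\sigma\le1. \tag{7}$$

*Step 3: an upper bound for $I$.* Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-n$. Hence, for Lipschitz $\varphi$,
$$\int\langle\nabla\varphi,z\rangle\,d\sigma=n\int\varphi\,\langle u,z\rangle\,d\sigma .$$
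Apply this to $\varphi=s(\cdot,z)_+/w$ and integrate over $W$ against $K\mu$. With $G(u)=K\int_Ws_+z\,d\mu$, the result is
$$\int\frac Kw\int_{T(u)}\langle\Pi_u(z-y(u)),z\rangle\,d\mu\,d\sigma=n\int\frac{\langle u,G\rangle}w\,d\sigma+\int\frac{\langle\nabla w,G\rangle}{w^2}\,d\sigma. \tag{8}$$
By (4), $\|G\|\le1$ and $\langle u,G\rangle=b+e$. Moreover,
$$K\int_{T(u)}\langle\Pi_u(z-y(u)),z\rangle\,d\mu=\tau V-K\int_{T(u)}\langle u,z-y(u)\rangle^2d\mu\ge\tau V-e,$$
because the variance of $\langle u,z\rangle$ on $T(u)$ is at most its second moment about $b(u)$. Now (7) and (8) give
$$I\le t\int\frac{\tau V}w\,d\sigma\le nt+\frac{(n+1)\bar e}r+\frac1{tr^2}. \tag{9}$$

*Step 4: a lower bound for $I$.* Let $h=1/(n^2\theta^3)$ and $\varphi_z=(s(\cdot,z)-h)_+$ for $z\in W$. By (5) and Lemma 2.1(a),
$$\sigma\{\varphi_z>0\}\le\frac{12}{Kh^2}\le\chi(\theta).$$
Apply Lemma 2.1(b) to $\varphi_z$ and integrate against $K\mu$. Using the Cauchy–Schwarz inequality, (6), (4) and $V>r^2$, we obtain
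$$I\ge\int K\int_{T(u)}\|z-y(u)\|\,d\mu\,d\sigma\ge n\theta\Big(1-h\int\tau\,d\sigma\Big)\ge n\theta\Big(1-\frac{hI}r\Big).$$
If $I\le n\theta$, the last expression is at least $n\theta-n^2\theta^2h/r$. So in all cases
$$I\ge n\theta-\frac1{\theta r}. \tag{10}$$

Since $\|\nabla\varphi_z\|\le2$, Lemma 2.1(b) applied to $\varphi_z^2$ gives $n\theta\int\varphi_z^2\,d\sigma\le4\int s_+\,d\sigma$. Together with $s_+^2\le\varphi_z^2+2hs_+$ and (4), this yields
$$\bar e\le\frac4{n\theta}+2h\le\frac6{n\theta}.$$
Insert this in (9) and compare with (10):
$$n\theta\le nt+\frac{13}{\theta r}+\frac1{tr^2}<nt+\frac{14}{tr^2}=n\theta .$$
This contradiction proves the theorem. ∎

## 3 An elimination method

We describe one stage that halves the distance to $x_*$, analyze it in three lemmas, and then iterate it. In this section $\lambda\in(0,\infty]$ is arbitrary.

### 3.1 Basic idea

By (1), the answer to a query at $x$ satisfies
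$$M_\lambda f(x)\le f_*+\frac{L_\lambda}2\|x-x_*\|^2,\qquad f(p)\ge f_*+\frac l2\|p-x_*\|^2. \tag{11}$$
Given a guess $\hat f$ for $f_*$, a candidate $z$ violates these inequalities by the amounts
$$A(z)=M_\lambda f(x)-\hat f-\frac{L_\lambda}2\|x-z\|^2,\qquad B(z)=\hat f+\frac l2\|p-z\|^2-f(p).$$
A high answer refutes candidates near $x$, and a low answer refutes candidates far from $p$. We place $x$ so that no answer suits both sets in Theorem 2.1(ii). The parameters are
$$r=\frac16\sqrt{\frac lL},\quad t^2=\Delta+\frac1{nr^2},\quad \eta=\frac{\lambda_*}{2n},\quad H=6(L+\lambda_*),\quad\delta=\min\Big\{r,\frac\eta{2H}\Big\}.$$

> **Algorithm 1** (one stage, for $\|x_*\|\le1$)
>
> 1. Query $0$. Fix a $\delta$-net $Z_0$ in the unit ball with $|Z_0|\le(3/\delta)^d$.
> 2. For $j=0,\dots,\lceil L/(2\eta)\rceil$, set $\hat f=M_\lambda f(0)-j\eta$ and $Z=Z_0$. While $Z\ne\emptyset$, apply Theorem 2.1 to $Z$ and take one of two steps.
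>    - *Cluster step.* If (i) holds, query $y(T)$ and delete all $z\in Z$ within $2r$ of it.
>    - *Separation step.* Otherwise take $y=y(T)$ and $y'=y(T')$ from (ii). Query $x=y+\frac{\lambda_*}{L_\lambda}(y-y')$ and delete all $z\in Z$ with $\max\{A(z),B(z)\}>\eta$.
> 3. Return the queried point with the smallest value of $M_\lambda f$.

### 3.2 Three lemmas

The first lemma restricts where a proximal point can lie.

**Lemma 3.1 (Location of proximal points).** *We have $l\|p-x_*\|\le2l_\lambda\|x-x_*\|$. If $\lambda<\infty$, the point $x^+=p+\frac\lambda l(p-x)$ satisfies*
$$\|x^+-x_*\|^2\le\rho\,\|x-x_*\|^2,\qquad \rho=\frac{L_\lambda-l_\lambda}{l-l_\lambda}=\frac{\lambda^2(L-l)}{l^2(L+\lambda)} .$$

**Remark 3.1.** The factor $\rho$ is below 1 exactly when $\lambda<\lambda_*$. In that range the iteration $x\mapsto x^+$ suffices.

*Proof.* The case $\lambda=\infty$ is trivial. Otherwise take $x_*=0$. By (11), $l\|p\|^2+\lambda\|p-x\|^2\le L_\lambda\|x\|^2$. The left side equals $(l-l_\lambda)\|x^+\|^2+l_\lambda\|x\|^2$, which gives the second claim. The first follows from $p=(lx^++\lambda x)/(l+\lambda)$ and $\sqrt\rho\le\lambda/l$. ∎

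The second lemma shows that a nearly correct candidate is never refuted.

**Lemma 3.2 (Safety).** *In a separation step, $A$ and $B$ are $H$-Lipschitz on the unit ball. If $|\hat f-f_*|\le\eta/2$, the step deletes no candidate within $\delta$ of $x_*$.*

*Proof.* Let $\|z\|\le1$. The gradient of $A$ has norm $L_\lambda\|x-z\|\le2\lambda_*+2L$. By Lemma 3.1, the gradient of $B$ has norm
$$l\|p-z\|\le2L_\lambda\|x-x_*\|+2l\le H.$$
By (11), $A(x_*)$ and $B(x_*)$ are at most $|\hat f-f_*|$. Since $H\delta\le\eta/2$, the claim follows. ∎

The third lemma shows that every query makes progress.

**Lemma 3.3 (Progress).** *Every step deletes at least a fraction $\eta/(4HK)$ of $Z$.*

*Proof.* Large sets have at least $|Z|/(2K)$ points, so it suffices to delete a fraction $\eta/(2H)$ of a large set. A cluster step deletes at least $3/4$ of $T$ by Markov's inequality, which is enough.

Consider a separation step. Since $1/l_\lambda=1/L_\lambda+1/\lambda_*$, we have $x-y'=\frac{\lambda_*}{l_\lambda}(y-y')$, and hence
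$$l_\lambda\|x-y'\|^2-L_\lambda\|x-y\|^2=\lambda_*\|y-y'\|^2 .$$
Also $M_\lambda f(x)-f(p)+\frac l2\|p-y'\|^2\ge\frac{l_\lambda}2\|x-y'\|^2$. This is an identity for $\lambda=\infty$, and otherwise it follows from $M_\lambda f(x)-f(p)=\frac\lambda2\|p-x\|^2$.

Let $\bar A$ be the average of $A$ on $T$, and $\bar B$ that of $B$ on $T'$. Then
$$\bar A+\bar B\ge\frac12\Big(\lambda_*\|y-y'\|^2+lV(T')-L_\lambda V(T)\Big)\ge2\lambda_*(t^2-\Delta)V(T)\ge4\eta .$$
Suppose $\bar A\ge2\eta$; the case $\bar B\ge2\eta$ is identical. Let $\phi$ be the fraction of $T$ on which $A>\eta$. If $\phi<1$, then $A\le\eta+2H$ on $T$ by Lemma 3.2. Thus $2\eta\le\eta+2H\phi$, that is, $\phi\ge\eta/(2H)$. ∎

### 3.3 Main result

**Theorem 3.1 (Upper bound).** *Let Assumption 1 hold with $\|x_*\|\le R$, and let $\lambda\in(0,\infty]$ and $\epsilon\le R/2$. Repeating Algorithm 1 finds a point within $\epsilon$ of $x_*$ with at most*
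$$Cd^9(1+\Delta)^{d/2}\log(R/\epsilon)$$
*queries.*

*Proof.* Consider one stage. Since $f_*\le M_\lambda f(0)\le f_*+L/2$, one guess satisfies $|\hat f-f_*|\le\eta/2$. For this guess, take a net point within $\delta$ of $x_*$. It is eventually deleted, and by Lemma 3.2 this happens in a cluster step. So some queried point lies within $3r$ of $x_*$. The returned point $\hat x$ then satisfies
$$\frac{l_\lambda}2\|\hat x-x_*\|^2\le M_\lambda f(\hat x)-f_*\le\frac{L_\lambda}2(3r)^2 .$$
As $L_\lambda/l_\lambda\le L/l$, we get $\|\hat x-x_*\|\le1/2$.

There are at most $Cd$ guesses. By Lemma 3.3, each costs at most
$$1+\frac{4HK}\eta\,d\log\frac3\delta\le CKd^2\log d$$
queries. Since $nt^2r^2\ge1$, we have $\theta^2\le\Delta+225/(nr^2)$, and therefore $K\le Cd^5(1+\Delta)^{d/2}$.

Finally, replacing $f$ by $x\mapsto R^{-2}f(x_0+Rx)$ preserves $l$, $L$ and $\lambda$. So $\lceil\log_2(R/\epsilon)\rceil$ rescaled stages suffice. ∎

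## 4 Lower bounds

We first construct a paraboloid that is consistent with almost every position of $x_*$ on the unit sphere. We then use it against exact proximal points, asymptotic proximal points and search paths.

### 4.1 A decoy paraboloid

Let $0<\theta^2\le\Delta$ and $c=\theta/\sqrt{1+\theta^2}$. Define
$$m=\frac{2lL}{l+L},\qquad q(y)=\frac m2\|y\|^2+\frac{(1-c^2)(l+L_\lambda)}4,\qquad\gamma=(1-c^2)\lambda_*(\Delta-\theta^2).$$
For $v\in S$, let $\mathcal C_v=\{y:|\langle y,v\rangle|\le c\|y\|\}$. The distance from $v$ to this cone is $\sqrt{1-c^2}$. By Lemma 2.1(a), for every fixed $y$,
$$\sigma\{v:y\notin\mathcal C_v\}\le P:=(1+\theta^2)^{-n/2}. \tag{12}$$
Since $l<m<L$, we can fix $\Lambda_0\ge3$, depending only on $L/l$, such that
$$l(s+2)^2\le ms^2\quad\text{and}\quad ms^2+L<L(s-2)^2\qquad\text{for all }s\ge\Lambda_0. \tag{13}$$

**Lemma 4.1 (Decoy).** *For $y\in\mathcal C_v$ and $\lambda'\in[\lambda,\infty]$,*
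$$q(y)\ge\frac l2\|y-v\|^2+\gamma,\qquad M_{\lambda'}q(y)\le\frac{L_{\lambda'}}2\|y-v\|^2-\gamma .$$

*Proof.* With $s=\|y\|$,
$$(s-c)^2+1-c^2\le\|y-v\|^2\le(s+c)^2+1-c^2.$$
We have $1/l-1/m=1/m_{\lambda'}-1/L_{\lambda'}=1/(2\lambda_*)$. So the Cauchy–Schwarz inequality gives
$$l(s+c)^2\le ms^2+2\lambda_*c^2,\qquad m_{\lambda'}s^2\le L_{\lambda'}(s-c)^2+2\lambda_*c^2 .$$
As $L_{\lambda'}\ge L_\lambda$, both margins are at least $\frac14(1-c^2)(L_\lambda-l)-\lambda_*c^2=\gamma$. ∎

### 4.2 Exact proximal points

**Theorem 4.1 (Lower bound).** *For $\lambda\in(0,\infty]$ and $\epsilon\le R/2$,*
$$Q\ge\Big\lfloor\frac{\log(R/2\epsilon)}{\log(Cd)}\Big\rfloor\Big(\frac1{16}(1+\Delta)^{(d-1)/2}-1\Big).$$
*This holds even for continuous $f$, and even if each query may choose its own parameter $\lambda'\in[\lambda,\infty]$ and receives all proximal points.*

**Remark 4.1.** The sampled APP methods of [1] use only function values, so the bound with $\lambda=\infty$ applies to them.

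*Proof.* The bound is trivial if $\Delta\le1/d$. Otherwise take $\theta^2=\Delta-1/d$. Then $1/P\ge\frac12(1+\Delta)^{n/2}$, $1-c^2\ge1/C$ and $\gamma\ge L/(Cd)$. Put $\Lambda=1+(L/l)(\Lambda_0+1)$, and choose $\beta=1/(Cd)$ so small that
$$\Lambda\beta\le1,\qquad L\Lambda(\Lambda+1)\beta<\gamma,\qquad3\beta<\sqrt{1-c^2}. \tag{14}$$
Let $J=\lfloor\log(R/2\epsilon)/\log(1/\beta)\rfloor$. We may assume $J\ge1$.

*Step 1: nested decoys.* Draw $v_0,\dots,v_{J-1}$ independently from $\sigma$. Set
$$r_k=\beta^kR/2,\qquad z_0=0,\qquad z_{k+1}=z_k+r_kv_k,\qquad x_*=z_J.$$
Then $\|x_*-z_k\|\le2r_k$. Define
$$q_k(y)=r_k^2\,q\Big(\frac{y-z_k}{r_k}\Big),\quad D_k(y)=\frac L2(\|y-z_k\|-\Lambda r_k)_+^2,\quad E_k(y)=\frac l2(\|y-z_k\|+2r_k)^2 .$$
For $k<J$, let $g_k=\max\{q_k,D_k\}$ and $f_k=\max\{g_k,E_{k+1}\}$. Finally let
$$f_J=\frac L2\|\cdot-x_*\|^2,\qquad f=\min_{0\le k\le J}f_k .$$
Each $E_k$ dominates $\frac l2\|\cdot-x_*\|^2$, so $f$ satisfies (1) with $f_*=0$. The balls of radius $\Lambda r_k$ about $z_k$ are nested and contain $x_*$. Therefore
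$$f_j\ge D_{k+1}\qquad\text{for all }j>k. \tag{15}$$

*Step 2: what a query reveals.* Say that $x$ *passes test $k$* if $x-z_k\in\mathcal C_{v_k}$. We claim that the answer at such an $x$ is the same as for $\min\{f_0,\dots,f_{k-1},g_k\}$. That function depends only on $v_0,\dots,v_{k-1}$.

Rescale so that $z_k=0$ and $r_k=1$, and write $v=v_k$ and $M=M_{\lambda'}$. On $\mathcal C_v$ we have $q\ge E_{k+1}$. For $\|y\|\ge\Lambda_0$ this follows from (13). For $\|y\|\le\Lambda_0$ it follows from Lemma 4.1, because
$$E_{k+1}(y)-\frac l2\|y-v\|^2\le2l\beta(\Lambda_0+2)\le\gamma.$$
The function $g_k$ is convex and radial, so its unique proximal point at $x$ is a multiple of $x$ and lies in $\mathcal C_v$. There $f_k=g_k$, while $f_k\ge g_k$ everywhere. Hence $f_k$ and $g_k$ give the same answer at $x$. By (15), it remains to show that $Mg_k(x)<MD_{k+1}(x)$.

If $\|x\|\le\Lambda$, then $g_k=q$ at the proximal point of $q$. By Lemma 4.1 and (14),
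$$Mg_k(x)\le\frac{L_{\lambda'}}2\|x-v\|^2-\gamma<\frac{L_{\lambda'}}2(\|x-v\|-\Lambda\beta)_+^2=MD_{k+1}(x).$$

If $\|x\|>\Lambda$, let $y$ be the proximal point of $D_{k+1}$ at $x$. Since $L_{\lambda'}>l$,
$$\|y-v\|\ge\frac{L_{\lambda'}}L\|x-v\|\ge\Lambda_0+1.$$
So $\|y\|\ge\Lambda_0$, and (13) gives $g_k(y)<\frac L2(\|y\|-2)^2\le D_{k+1}(y)$. The claim follows.

*Step 3: counting.* Consider a method with $N$ queries, and treat its output as one more query. Keep a counter $k$, initially $0$. For each query, increase $k$ until the query passes test $k$ or $k=J$.

If the counter ends at $k<J$, the output $\hat x$ passes test $k$. The method then fails, because
$$\|\hat x-x_*\|\ge r_k\big(\sqrt{1-c^2}-2\beta\big)>r_{k+1}\ge\epsilon .$$

Fix $k$, and condition on $v_0,\dots,v_{k-1}$ and on the method's randomness. By Step 2, the points submitted to test $k$, up to the first failure, follow a sequence that does not depend on $v_k$. By (12), a failure occurs among the first $N'$ of them with probability at most $N'P$.

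If the counter reaches $J$, at most $N+J$ tests were made. So at least $J/2$ levels were left within $N'=2(N+J)/J$ tests each. By Markov's inequality, this has probability at most $2N'P$. Success with probability $1/2$ thus requires $N\ge J(1/(8P)-1)$. ∎

**Corollary 4.1 (Complexity).** *Fix $l<L$. For fixed $\lambda>\lambda_*$, the bounds (3) hold for all large $d$ and all $\epsilon\le R/d^2$. If $\lambda$ varies with $d$ and $\epsilon=R/d^2$, then $Q$ is polynomially bounded in $d$ if and only if $(\lambda-\lambda_*)_+=O(d^{-1}\log d)$.*

*Proof.* Combine Theorems 3.1 and 4.1. For the second claim, they show that $Q$ is polynomially bounded exactly when $\Delta=O(d^{-1}\log d)$. The function $\lambda\mapsto L_\lambda-l$ is increasing and has a simple zero at $\lambda_*$. ∎

### 4.3 Asymptotic proximal points

At finite $\alpha$, the measure (2) depends on $f$ everywhere, so it might reveal more than its mode does. We show that the exponent does not improve. Let $U=\frac L2\|\cdot-v\|^2$ and
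$$f^v=\min\Big\{U,\ \max\Big\{q,\frac l2\|\cdot-v\|^2\Big\}\Big\}. \tag{16}$$
This function satisfies (1) with $x_*=v$. By Lemma 4.1 and (13), it equals $q$ on $\mathcal C_v$ and outside the ball of radius $\Lambda_0$ about $0$.

**Theorem 4.2 (All temperatures).** *Let $d\ge3$, $\lambda_*<\lambda<\infty$ and $0<\eta\le1$. Suppose a query $(x,\alpha)$ returns a point within $\eta(1+\|x\|)$ of $e_\alpha(x)$, a fresh sample $\xi$ from $\nu^f_{\alpha,x}$, and $f(\xi)$. Suppose a method with $N$ queries gets strictly within $(1+\Delta)^{-1/2}$ of $x_*$ with probability at least $1/2$, for every such oracle and every continuous $f$ satisfying (1) with $\|x_*\|\le1$. Then*
$$N+1\ge\frac\eta C(1+\Delta)^{d/2}.$$

*Proof.* Take $\theta^2=\Delta$, $v\sim\sigma$ and $f=f^v$. Put $P'=(1-c^2)^{(d-2)/2}\ge P$, $a=m+\lambda$ and $b=L-m$. Fix $(x,\alpha)$. The measure $\nu=\nu^q_{\alpha,x}$ is Gaussian, with mean $p_0=\lambda x/a$ and covariance $(\alpha a)^{-1}I_d$. Define
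$$X=\int(e^{\alpha(q-U)}-1)_+\,d\nu,\qquad\zeta=X+\nu(\mathbb R^d\setminus\mathcal C_v).$$
Then $\int|e^{\alpha(q-f)}-1|\,d\nu\le\zeta$.

We first bound $X$. Completing the square gives
$$q-U=\frac b2\big(\varrho^2-\|\cdot-y_v\|^2\big),\qquad y_v=\frac Lb\,v,$$
with $\varrho>0$ independent of $v$. Since $q\le U$ on $\mathcal C_v$, we have $\varrho\le\|y_v\|\sqrt{1-c^2}$. If $x\in\mathcal C_v$, Lemma 4.1 gives
$$0\le M_\lambda U(x)-M_\lambda q(x)=\frac b2\Big(\frac a{a+b}\|p_0-y_v\|^2-\varrho^2\Big).$$
So there is $s\ge1$ with $a/(a+sb)=\varrho^2/\|p_0-y_v\|^2$. For this $s$, a Gaussian integration yields
$$X\le\int e^{s\alpha(q-U)}d\nu=\Big(\frac a{a+sb}\Big)^{d/2}\le\Big(\frac\varrho{\|p_0-y_v\|}\Big)^{d-2}.$$
By Newton's shell theorem, the average of $\|p_0-y_v\|^{2-d}$ over $v$ is at most $\|y_v\|^{2-d}$. Together with (12), this gives
$$\mathbb E_v\big[\zeta\,\mathbf 1_{x\in\mathcal C_v}\big]\le2P'. \tag{17}$$

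If $\zeta\le\eta/(2\Lambda_0)$, then
$$\|e_\alpha(x)-p_0\|\le\frac\zeta{1-\zeta}(\Lambda_0+\|x\|)\le\eta(1+\|x\|),$$
so $p_0$ is a permitted answer. Let the oracle return $p_0$ whenever it is permitted, and $e_\alpha(x)$ otherwise.

On $\mathcal C_v$ we have $\nu^f_{\alpha,x}\ge\nu/(1+X)$. So the samples for $f$ and $q$ can be coupled to coincide and lie in $\mathcal C_v$, where $f=q$, with probability at least $1-\zeta$. By (12), (17) and Markov's inequality, the full answers for $f$ and $q$ differ with probability at most $3P'+4\Lambda_0P'/\eta$.

Now couple the run on $f$, query by query, with the run on $q$, which is independent of $v$. The output of the latter lies in $\mathcal C_v$ except with probability $P'$. It is then at distance at least $\sqrt{1-c^2}=(1+\Delta)^{-1/2}$ from $v$. So the success probability is at most $5\Lambda_0(N+1)P'/\eta$, and the bound follows. ∎

### 4.4 Search paths

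In the model of [7], a searcher starts at $0$ and moves along a path, possibly with infinitely many segments, that must end at $x_*$. At each visited point $y$ it reads a number between $\|y-x_*\|$ and $a\|y-x_*\|$. The competitive ratio is the worst case of the path length divided by $\|x_*\|$.

**Corollary 4.2 (Search with approximate distances).** *For fixed known $a>1$ and large $d$, the optimal deterministic competitive ratio lies between*
$$\frac1{Cd}\Big(\frac{a+a^{-1}}2\Big)^d\qquad\text{and}\qquad Cd^9\Big(\frac{a+a^{-1}}2\Big)^d .$$

*Proof.* The squared reading satisfies (1) with $l=2$ and $L=2a^2$. For $\lambda=\infty$ we have $\sqrt{1+\Delta}=(a+a^{-1})/2$.

For the upper bound, let $R\le a\|x_*\|$ be the reading at $0$, and visit the queries of Theorem 3.1 in order. Those of stage $k$ lie within $C2^{-k}R$ of $x_*$. So the path converges to $x_*$, and summing over the stages bounds its length as claimed.

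For the lower bound, use (16) with $\theta^2=\Delta-1/d$. The margin in Lemma 4.1 is $\gamma\ge L/(Cd)$, and the three quadratics in (16) are $CL$-Lipschitz on the ball of radius $\Lambda_0+1$. Hence $f^v=q$ within distance $1/(Cd)$ of $\mathcal C_v$.

Feed the searcher the readings $\sqrt q$ until it has travelled a distance $\ell$. Its path is covered by $Cd\ell+1$ balls of radius $1/(Cd)$. If $(Cd\ell+1)P<1$, then by (12) some $v$ has all their centers in $\mathcal C_v$. For this $v$, the searcher follows the same path on $f^v$ and does not reach $v$, since $f^v=q>0$ along the path. The ratio is therefore at least $(1/P-1)/(Cd)$. ∎

## 5 Conclusions

Under Assumption 1, the exponential cost of global minimization with proximal points is governed by the single number $\Delta$. It vanishes up to $\lambda_*=lL/(L-l)$ and then increases to $(L-l)^2/(4lL)$, its value for plain function evaluations. Neither randomization nor a finite temperature improves the exponent.

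Three questions remain open. The first is the correct polynomial factor in (3), and in particular the exact order of $Q$ at $\lambda=\lambda_*$. The second is whether a sampling method can attain the exponent with running time comparable to its number of queries. The third is the complexity when $L/l$ grows with $d$, where our constants are too large to be informative.

## Appendix A

*Proof of Lemma 2.1.* A cap of angular radius $\psi<\pi/2$ has measure $F(\psi)/F(\pi)$, where $F(\psi)=\int_0^\psi\sin^{n-1}x\,dx$. Comparison with $\int_0^\psi\sin^{n-1}x\cos x\,dx$ gives
$$\frac{\sin^n\psi}n\le F(\psi)\le\frac{\sin^n\psi}{n\cos\psi}. \tag{18}$$
The cap defining $\chi(\theta)$ has $\cot\psi=\theta$, so $\sin\psi=(1+\theta^2)^{-1/2}$.

(a) The lower bound follows from (18) and $F(\pi)\le\pi$. For the upper bound,
$$F(\psi)=\sin^n\psi\int_0^1\frac{x^{n-1}\,dx}{\sqrt{1-x^2\sin^2\psi}}\le F(\pi/2)\sin^n\psi .$$

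(b) The Lévy–Schmidt isoperimetric inequality states that caps minimize the boundary measure $\sigma^+$ among Borel sets of given measure [15]. By (18), a cap of radius $\psi$ has boundary-to-measure ratio $F'(\psi)/F(\psi)\ge n\cot\psi$. Hence $\sigma^+(\Omega)\ge n\theta\,\sigma(\Omega)$ whenever $\sigma(\Omega)\le\chi(\theta)$. Apply this to the level sets in the coarea inequality $\int\|\nabla\varphi\|\,d\sigma\ge\int_0^\infty\sigma^+\{\varphi>x\}\,dx$, valid for Lipschitz $\varphi\ge0$ [16]. ∎
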